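# The Sample Complexity of Searching for Unknown Anomalies through Designed Aggregates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the search for one anomalous process among $M$ independent processes. The normal density is known, and the anomalous density is only known to lie in a given class. Earlier tree-search guarantees take the quality of the aggregated observations as given. Here the searcher designs them: each observation is an adaptively chosen $[-1,1]$-valued function of the current values of all processes, read in unit Gaussian noise. For every class, we determine the minimax sample complexity at error probability $1/10$ up to universal constants whenever it is $o(M^{3/2})$, and up to a factor $O(\log M)$ otherwise. It is given by an optimization over kernels, and the matching strategy probes only the nodes of a binary tree. For a fixed class, logarithmic search is possible exactly when the anomalies put mass bounded away from zero where the normal density vanishes. For a uniform normal density and anomalies at Kolmogorov-Smirnov distance at least $\Delta\le1/2$, the complexity is $\Theta(M\Delta^{-2}\ln^2(1/\Delta))$. For fixed $\Delta$, we find the critical length of the time window that each probe must summarize to reduce this to $\Theta(\log M)$.**

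***Index Terms*—Anomaly detection, hierarchical search, data aggregation, minimax sample complexity.**

## I. Introduction

Hierarchical search promises to locate an anomaly among $M$ data streams with $O(\log M)$ aggregated observations. Gafni, Cohen, and Zhao [1] obtained this rate without a model of the anomaly. They assume that the normal and anomalous aggregates are at Kolmogorov-Smirnov (KS) distance at least $\Delta$ on every level of a tree. Aggregates, however, are computed from the streams, and an anomaly is diluted as normal streams are added to it. This leaves a basic question: which unknown anomalies can be found quickly, and how should the streams be aggregated to find them?

We answer this question for independent streams observed through a bounded, noisy scalar link. We introduce a quantity $U$, defined from the distributions of a single stream. Whenever $U\le M^{3/2}$, we prove that it equals the minimax sample complexity, at constant error probability, up to universal constants. The lower bound covers every adaptive choice of subsets and aggregation functions, including strategies that learn the anomaly while searching. The upper bound is attained by Feature-Aggregating Search on a Tree (FAST), which uses only saturating sums over tree nodes. The size of the anomaly class does not enter the constants.

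Tree search has also been analyzed for known models [2], unknown mean deviations [3], and parametric anomalies [4]. Dilution is modeled in [2], [5], [6] by noise that grows with the size of the probed set. In all these works, the laws of the aggregates are part of the problem statement. We optimize over the aggregates and derive the smallest possible dilution.

The closest lower bound is for Shamir's hide-and-seek problem [7], where one biased coin is sought using a few bits per snapshot. Related bounds under communication, privacy, and memory constraints appear in [8]–[10]. For arbitrary problems, statistical query theory characterizes the sample complexity under such per-sample constraints only up to polynomials [11]. This cannot separate $\sqrt M$ from $M$. Factorization norms nearly characterize non-interactive private estimation of linear queries [12], and our use of convex duality follows that work. To our knowledge, no constant-factor characterization was known for adaptive search over general anomaly classes.

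We borrow several other tools. The maximum mean discrepancy (MMD) [13] was applied to fully observed streams in [14]. Bounds on the information in one constrained observation go back to [15], [16]. The algorithm uses backtracking walks [17], [2], hyperplane rounding [18], and Levin's work investment strategy [19]. Lemma 4 is a domination argument of Pietsch type [20]. The main new step combines this domination with the positivity of densities and a multiscale potential, so that the costs of different levels add in the lower bound.

## II. System Model and Problem Formulation

Let $M=2^L$ with $L\ge2$. The normal density $f$ and a nonempty class $\mathcal G\not\ni f$ of anomalous densities are known and may depend on $M$. All are densities on $\mathbb R^d$ with respect to one $\sigma$-finite Borel measure $\mu$. We write $g(A)$ for the probability of $A$ under $g$.

Under $\mathbb P_{m,g}$, the snapshots $X(t)=(X_1(t),\dots,X_M(t))$ are i.i.d. with independent coordinates. The target $X_m$ has density $g\in\mathcal G$, and the other coordinates have density $f$. Under the auxiliary measure $\mathbb P_0$, all coordinates have density $f$.

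At time $t$, a strategy uses its past observations and a random seed to choose a measurable *probe* $\phi_t:(\mathbb R^d)^M\to[-1,1]$. It observes

$$Y_t=\phi_t(X(t))+V_t,\tag{1}$$

where the $V_t$ are independent standard Gaussians. It stops at time $\tau$ and declares a process $\delta$. The minimax sample complexity is

$$T^*=\inf\Big\{\sup_{m,g}\mathbb E_{m,g}[\tau]\ :\ \sup_{m,g}\mathbb P_{m,g}(\delta\ne m)\le\tfrac1{10}\Big\}.\tag{2}$$

The assumption of [1] is restrictive for independent streams. Suppose an aggregate is a function of $n$ streams and independent noise, and its law does not depend on the position of the target. Put $q=g(\{f=0\})$. Averaging over the position bounds the total variation distance between its two laws by
$$\frac q2+\frac12\mathbb E_0\Big|\frac1n\sum_{i=1}^n\frac gf(X_i)-1\Big|.$$
This tends to $q$ by the law of large numbers. Thus a KS gap of $\Delta$ at all scales forces $q\ge\Delta$.

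We now define the quantity that replaces this assumption. A node on level $l$ of the binary tree contains $2^l$ processes. Let $\mathcal F_l$ be the set of measurable *features* $\Phi:\mathbb R^d\to\ell^2$, including scalar ones, such that

$$\sup_x\|\Phi(x)\|\le1,\qquad \mathbb E_f\|\Phi\|^2\le2^{-l}.\tag{3}$$

Let $D_\Phi(g)=\|\mathbb E_g\Phi-\mathbb E_f\Phi\|$. This is the MMD for the kernel $\langle\Phi(x),\Phi(x')\rangle$. Define

$$U=\inf_{\Phi_0\in\mathcal F_0,\dots,\Phi_{L-1}\in\mathcal F_{L-1}}\ \sup_{g\in\mathcal G}\ \sum_{l=0}^{L-1}\frac1{D_{\Phi_l}(g)^2},\tag{4}$$

and $D_*=\sup_{\Phi\in\mathcal F_0}\inf_gD_\Phi(g)$. Note that $U\ge L/4$ and $U\ge D_*^{-2}$.

The *mixture* $(\sqrt\lambda\,\Phi,\sqrt{1-\lambda}\,\Psi)$ of two features has squared MMD $\lambda D_\Phi^2+(1-\lambda)D_\Psi^2$. Each $\mathcal F_l$ is closed under mixtures.

## III. The Feature-Aggregating Search on a Tree (FAST) Algorithm

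Assume $U<\infty$, and fix features $\Phi_l$ attaining (4). They exist by Lemma 3. Below, $C_1$, $C_2$, and the integer $K$ are large universal constants.

**The aggregation phase:** Take a node with processes $i_1,\dots,i_{2^l}$ and a scalar feature $\zeta\in\mathcal F_l$. Set $S_0=0$ and

$$S_k=S_{k-1}+\big(\zeta(X_{i_k})-\mathbb E_f\zeta\big)\mathbf 1\{|S_{k-1}|\le2\}.\tag{5}$$

The sum freezes once it leaves $[-2,2]$. The probe is $S_{2^l}/4\in[-1,1]$.

**The inference phase:** A *test* of a level-$l$ node uses a feature $\Phi\in\mathcal F_l$ and a budget $n>0$. A *rounding* of $\Phi$ is the scalar feature
$$\zeta(x)=\|\Phi(x)\|\operatorname{sign}\langle\xi,\Phi(x)\rangle\in\mathcal F_l,$$
where $\xi$ has i.i.d. standard Gaussian coordinates. The series $\langle\xi,\Phi(x)\rangle$ converges almost surely for each $x$; set it to zero where it diverges.

For every integer $k\ge0$ with $4^k\le16n$, draw $200\cdot3^k$ independent roundings. For each, average $\lceil C_1(k+1)n4^{-k}\rceil$ fresh observations of the probe (5). The test is positive if some average exceeds its threshold $t_k=2^k/(32\sqrt n)$ in absolute value.

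**The search phase:** Level $l$ has depth $L-l$. For $i\ge0$ with $2^i\le L$, block $i$ consists of depths $2^i,\dots,\min\{2^{i+1}-1,L\}$. Its tests use the equal mixture $\Psi_i$ of the features $\Phi_{L-h}$ with $2^{i-1}<h\le2^i$. Since $\Psi_i\in\mathcal F_{L-2^i}$, it is admissible throughout the block.

Block $0$ starts at the root. Each later block starts at the node accepted by its predecessor. Attach an infinite chain below each bottom node of the block. For $r=0,\dots,i$, make the following attempt with budget $n=2^{r+1}4^{-i}U$, stopping once a node is accepted.

1. Walk for $K2^i$ steps from the starting node. Above the bottom, test both children and move to the first positive one. If neither is positive, move to the parent, or stay if at the starting node. At a bottom node or on its chain, test that bottom node. Move down if it is positive and up otherwise.
2. If the walk ends at a bottom node or on its chain, test that node $K2^i$ more times. Accept it if most tests are positive.

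Abort the run if a block accepts no node, or if the run would exceed $C_2U$ observations.

**The confirmation phase:** Let $c$ be the desired error probability. Fix a feature in $\mathcal F_0$ whose MMD is at least $D_*/2$ on $\mathcal G$. Use it to test the returned leaf $\lceil K\ln(1/c)\rceil$ times with budget $4D_*^{-2}$. Declare the leaf if most tests are positive. Otherwise, or after an abort, start a new run.

## IV. Performance Analysis

**Theorem 1:** *There is a universal constant $C$ such that, for all $f$, $\mathcal G$, and $M$ as in Sec. II,*

$$\frac1C\max\Big\{\min\{U,M^{3/2}\},\ \frac U{\log_2M}\Big\}\ \le\ T^*\ \le\ CU.\tag{6}$$

*Moreover, if $U<\infty$ and $0<c\le1/10$, then under every $\mathbb P_{m,g}$ FAST errs with probability at most $c$, and*

$$\mathbb E_{m,g}[\tau]\le C\big(U+D_*^{-2}\ln(1/c)\big).\tag{7}$$

In particular, $T^*=\Theta(U)$ if $U\le M^{3/2}$, and also if $T^*<M^{3/2}/C$. For large $M$, this covers every problem solvable in linear or sublinear time. In this range, arbitrary subsets and aggregation functions improve on a fixed binary tree by at most a constant factor. We do not claim that the dependence on $c$ in (7) is optimal.

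*Proof:* Steps 1 and 2 analyze FAST. Step 3 constructs a least favorable prior, and Step 4 shows how little a feature can reveal under it. Steps 5 and 6 derive the lower bound.

**Step 1: The inference phase.**

**Lemma 1:** *If $D=D_\Phi(g)>0$, there is an integer $k\ge0$ such that a rounding $\zeta$ of $\Phi$ satisfies $D_\zeta(g)>2^{k-1}D$ with probability at least $3^{-k}/40$.*

*Proof:* Let $p_k$ be this probability. Let $e$ be the unit vector along $\mathbb E_g\Phi-\mathbb E_f\Phi$, and put $\xi_e=\langle\xi,e\rangle$. For each $x$, we have $\mathbb E_\xi[\zeta(x)\xi_e]=\sqrt{2/\pi}\langle\Phi(x),e\rangle$. Integrating against $g-f$ gives $\mathbb E_\xi[D_\zeta(g)|\xi_e|]\ge\sqrt{2/\pi}\,D$. Also,
$$D_\zeta(g)\le\frac D2+\frac D2\sum_{k\ge0}2^k\mathbf 1\{D_\zeta(g)>2^{k-1}D\}.$$
Since $\mathbb E|\xi_e|=\sqrt{2/\pi}$ and $\mathbb E\xi_e^4=3$, Hölder's inequality yields $\sqrt{2/\pi}\le3^{1/4}\sum_k2^kp_k^{3/4}$. If $p_k<3^{-k}/40$ for all $k$, the right side is below $0.68$, a contradiction. ∎

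**Lemma 2:** *A test with budget $n$ uses $O(n)$ observations. On a normal node it is positive with probability at most $0.01$. On a node containing the target it is positive with probability at least $0.99$, provided $n\ge D_\Phi(g)^{-2}$.*

*Proof:* In (5), $X_{i_k}$ is independent of $S_{k-1}$, so every normal increment has mean zero. Thus the probe has mean zero on a normal node. If the target is $i_k$, the mean is
$$\tfrac14\,\mathbb P(|S_{k-1}|\le2)\,(\mathbb E_g\zeta-\mathbb E_f\zeta).$$
The increments before the target are orthogonal, so $\mathbb ES_{k-1}^2\le1$ by (3). By Chebyshev's inequality, the mean has absolute value at least $3D_\zeta(g)/16$.

Each observation is sub-Gaussian with variance proxy $2$. Hence an average with index $k$ deviates from its mean by more than $t_k$ with probability at most $2e^{-C_1(k+1)/4096}$. For large $C_1$, the probability that any average does so is at most $0.003$. This handles normal nodes.

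For a node containing the target, take $k$ from Lemma 1. Since $D_\zeta(g)\le2$ and $D_\Phi(g)\ge n^{-1/2}$, we have $4^k\le16n$. Except with probability $e^{-5}<0.007$, some rounding with index $k$ gives a mean above $3t_k$ in absolute value. The test is then positive unless a deviation occurs.

Finally, the number of observations is at most $200n\sum_k(3/4)^k(C_1(k+1)+16)=O(n)$. ∎

**Step 2: The sample complexity of FAST.**

The mixtures $\Psi_i$ use disjoint sets of levels, and $\Psi_i$ uses at least $2^{i-1}$ levels. Convexity of $1/x$ gives, for each $g\in\mathcal G$,

$$\sum_i2^iD_{\Psi_i}(g)^{-2}\le2U.\tag{8}$$

Call an attempt in block $i$ *sufficient* if its budget is at least $D_{\Psi_i}(g)^{-2}$. By (8), the attempt $r=i$ is sufficient.

Suppose the starting node contains the target. Consider the ray from it through the correct bottom node and down its chain. Define the walk's progress as the distance along the ray to the ray point nearest the walk, minus the walk's distance from that point.

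In a sufficient attempt, each step raises the progress by one with conditional probability at least $0.98$. No step lowers it by more than one. Progress at least $2^i$ places the walk at the correct bottom node or on its chain. By the Azuma–Hoeffding inequality, a sufficient attempt accepts the correct node except with probability $e^{-\Omega(K2^i)}$. An attempt with any budget accepts a wrong node with probability $e^{-\Omega(K2^i)}$.

For large $K$, these probabilities sum over all blocks and attempts to at most $1/20$. Outside these events, each block accepts the correct node no later than its first sufficient attempt. That attempt has budget at most $2\cdot4^{-i}U+2D_{\Psi_i}(g)^{-2}$. Budgets double between attempts, so the run uses
$$O\Big(K\sum_i\big(2^{-i}U+2^iD_{\Psi_i}(g)^{-2}\big)\Big)=O(KU)$$
observations. For large $C_2$, it is not aborted.

For large $K$, the confirmation vote errs with probability at most $c/2$. Each run therefore ends in a correct declaration with probability at least $0.9$, and in a wrong one with probability at most $c/2$. The overall error probability is at most $c$, and the expected number of runs is at most $10/9$. This proves (7). Taking $c=1/10$ gives the upper bound in (6).

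**Step 3: A least favorable prior.**

**Lemma 3:** *The infimum in (4) is attained, and $U$ is the supremum of its values over finite subclasses of $\mathcal G$.*

*Proof:* Given a sequence $\Phi^{(r)}\in\mathcal F_l$, define bilinear forms on the separable space $L^1(\mu)$ by
$$\Lambda_r(h,h')=\Big\langle\int\Phi^{(r)}h\,d\mu,\int\Phi^{(r)}h'\,d\mu\Big\rangle.$$
They are positive semidefinite and bounded by $\|h\|_1\|h'\|_1$. A diagonal argument gives a pointwise convergent subsequence. The limit equals $\langle Ah,Ah'\rangle$ for a linear contraction $A:L^1(\mu)\to\ell^2$.

Represent each coordinate of $A$ by an element of $L^\infty(\mu)$, and let $\Phi$ collect these functions. Testing against finitely supported rational vectors shows that $\|\Phi\|\le1$ almost everywhere. Set $\Phi=0$ on the exceptional set. If $(e_i)$ is an orthonormal basis of $L^2(f\,d\mu)$, Parseval's identity and Fatou's lemma give
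$$\mathbb E_f\|\Phi\|^2=\sum_i\lim_r\Lambda_r(e_if,e_if)\le2^{-l}.$$
Thus $\Phi\in\mathcal F_l$, and $D_{\Phi^{(r)}}(g)\to D_\Phi(g)$ for every $g$ along the subsequence. This proves attainment.

For the second claim, take an $L^1$-dense sequence $g_1,g_2,\dots$ in $\mathcal G$. Apply the same compactness to optimal features for $\{g_1,\dots,g_r\}$. The resulting bound extends to all of $\mathcal G$ because $D_\Phi$ is continuous in $L^1$. ∎

It therefore suffices to prove the lower bound for finite $\mathcal G$. In this case $U<\infty$, as one sees by mixing the features $2^{-l/2}\operatorname{sign}(g-f)$. Let $\Phi_l$ be optimal, and put $w_l(g)=D_{\Phi_l}(g)^{-2}\le U$.

Consider the vectors in $\mathbb R^{\mathcal G}$ that dominate $(\sum_lD_{\Phi'_l}(g)^{-2})_g$ for some $\Phi'_l\in\mathcal F_l$. They form a convex set that misses the open orthant $\{u:\max_gu_g<U\}$. Separation gives a probability vector $\nu$ on $\mathcal G$ whose inner product with every such vector is at least $U$. Equality holds at $\sum_lw_l$.

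Consequently, each $\Phi_l$ minimizes $\mathbb E_\nu D_\Phi^{-2}$ among the features in $\mathcal F_l$ with positive MMD on $\mathcal G$. Put $W_l=\mathbb E_\nu w_l$. Since $\mathcal F_{l+1}\subseteq\mathcal F_l$,

$$W_0\le\dots\le W_{L-1},\qquad\sum_lW_l=U.\tag{9}$$

Mix any $\Phi\in\mathcal F_l$ into $\Phi_l$ with a small weight and differentiate at weight zero. This gives

$$\mathbb E_\nu[w_l^2D_\Phi^2]\le W_l\qquad\text{for all }\Phi\in\mathcal F_l.\tag{10}$$

**Step 4: A decomposition on one level.**

We split the sample space into two parts. On the first, most anomalies have little mass. On the second, the response of any feature is controlled by its second moment under $f$.

**Lemma 4:** *Let $0<w(g)\le4^l$ and $W=\mathbb E_\nu w$. Suppose $\mathbb E_\nu[w^2D_\Phi^2]\le W$ for all $\Phi\in\mathcal F_l$. For every $\epsilon>0$, there is a function $v\ge0$ with $\mathbb E_\nu v\ge W/2$ such that all scalar $\zeta\in\mathcal F_0$ satisfy*

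$$\mathbb E_\nu(vD_\zeta^2-32)_+\le16\cdot2^l\,\mathbb E_f\zeta^2+8\epsilon.\tag{11}$$

*Proof:* Put
$$Q(\Phi)=\mathbb E_\nu[w^2D_\Phi^2]/W,\qquad R(\Phi)=Q(\Phi)-2^{l+1}\mathbb E_f\|\Phi\|^2.$$
Both are quadratic and additive over coordinates, and $Q\le1$ on $\mathcal F_l$. Choose $\Phi\in\mathcal F_0$ with $R(\Phi)\ge\max\{0,\sup_{\mathcal F_0}R-\epsilon/2\}$.

If $\mathbb E_f\|\Phi\|^2>2^{-l}$, rescaling into $\mathcal F_l$ gives $Q(\Phi)\le2^l\mathbb E_f\|\Phi\|^2$. Then $R(\Phi)<0$, a contradiction. So $\Phi\in\mathcal F_l$, and $2^{l+1}\mathbb E_f\|\Phi\|^2\le Q(\Phi)\le1$. It follows that $A=\{\|\Phi\|^2>1/2\}$ has $f(A)\le2^{-l}$.

For scalar $\zeta\in\mathcal F_0$, the feature $(\Phi,\zeta\mathbf 1_{A^c}/\sqrt2)$ lies in $\mathcal F_0$. Near-maximality of $\Phi$ gives

$$Q(\zeta\mathbf 1_{A^c})\le2^{l+1}\mathbb E_f\zeta^2+\epsilon.\tag{12}$$

Call $g$ *good* if $w(g)\ge W/4$ and $w(g)(g(A)-f(A))^2\le4$. Let $v=w$ on good densities and $v=0$ elsewhere. Densities violating the first condition contribute at most $W/4$ to $\mathbb E_\nu w$. Those violating the second contribute at most $WQ(\mathbf 1_A)/4\le W/4$. Hence $\mathbb E_\nu v\ge W/2$.

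For good $g$, the hypothesis $w\le4^l$ gives
$$\sqrt w\,(g(A)+f(A))\le2+2\sqrt w\,2^{-l}\le4.$$
Since densities are nonnegative, $D_\zeta(g)\le g(A)+f(A)+D_{\zeta\mathbf 1_{A^c}}(g)$. Using $v\le4w^2/W$, we obtain for every $g$
$$vD_\zeta^2\le32+8w^2D_{\zeta\mathbf 1_{A^c}}^2/W.$$
Now (11) follows from (12). ∎

**Step 5: Adding the costs of different levels.**

**Lemma 5:** *Let $\nu$ be a finitely supported prior on $\mathcal G$, and let $0\le J\le L-2$. Suppose $v_0,\dots,v_J\ge0$ satisfy*

$$\mathbb E_\nu(v_jD_\zeta^2-32)_+\le8\cdot4^{-j}(1+M\,\mathbb E_f\zeta^2)\tag{13}$$

*for all scalar $\zeta\in\mathcal F_0$. Then $T^*\ge c_0\sum_j\mathbb E_\nu v_j$ for a universal $c_0>0$.*

*Proof:* First consider one probe $\phi$. Let $\varphi$ be the standard Gaussian density. Let $\overline q(y)$ and $\underline q(y)$ be the maximum and minimum of $\varphi(y-u)$ over $|u|\le1$. Put $\rho=\overline q^{\,2}/\underline q$ and $\kappa=\int\rho<\infty$. Define
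$$h_y(x)=\frac{\varphi(y-\phi(x))}{\overline q(y)}\in[0,1],\qquad\zeta_{m,y}(z)=\mathbb E_0[h_y\mid X_m=z]-\mathbb E_0h_y.$$
The conditional expectation is defined for every $z$ by integrating out the other coordinates. We have $|\zeta_{m,y}|\le1$. These functions are the projections of $h_y-\mathbb E_0h_y$ onto orthogonal subspaces, so $\sum_m\mathbb E_f\zeta_{m,y}^2\le1$.

The densities of the observation under $\mathbb P_{m,g}$ and $\mathbb P_0$ differ in absolute value by $\overline q(y)D_{\zeta_{m,y}}(g)$. The latter density is at least $\underline q(y)$. Their chi-square divergence therefore satisfies
$$\chi^2_{m,g}\le\int\rho(y)D_{\zeta_{m,y}}(g)^2\,dy.$$
Put $e_{j,m,g}=\int\rho(y)\big(v_j(g)D_{\zeta_{m,y}}(g)^2-32\big)_+dy$. By (13),

$$v_j(g)\chi^2_{m,g}\le32\kappa+e_{j,m,g},\qquad\frac1M\sum_m\mathbb E_\nu e_{j,m,g}\le16\kappa4^{-j}.\tag{14}$$

Now take a strategy feasible in (2), with worst-case expected duration $T<\infty$. Set $N=\lfloor10T\rfloor$, and use the zero probe after stopping. Let $Z_t=Z_t^{m,g}$ be the likelihood ratio of the history under $\mathbb P_{m,g}$ relative to $\mathbb P_0$. It is a $\mathbb P_0$-martingale with $Z_0=1$.

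For $a=2^j$, define $\eta_j(z)=z^2/(z+a)$ and $\omega_j(z)=az^2/(z+a)^2$. Direct calculation gives

$$\eta_j(z')-\eta_j(z)-\eta_j'(z)(z'-z)=\frac{a^2(z'-z)^2}{(z+a)^2(z'+a)}\le\omega_j(z)\Big(\frac{z'}z-1\Big)^2.\tag{15}$$

Thus, given the past, the expected increment of $\eta_j(Z_t)$ under $\mathbb P_0$ is at most $\omega_j(Z_{t-1})\chi^2_{m,g}$, where the divergence refers to the probe $\phi_t$. Moreover,
$$\omega_j(z)\le2^j,\qquad\sum_j\omega_j(z)\le z\sum_j\min\{2^j/z,\ z/2^j\}\le4z.$$
Apply the second bound to the term $32\kappa$ in (14), and the first to $e_{j,m,g}$. Since $\mathbb E_0Z_{t-1}=1$, summing over time yields

$$\frac1M\sum_m\mathbb E_\nu\sum_jv_j\big(\mathbb E_0\eta_j(Z_N)-\eta_j(1)\big)\le N\Big(128\kappa+16\kappa\sum_j2^{-j}\Big)\le160\kappa N.\tag{16}$$

It remains to bound the left side from below. The events $E_m=\{\tau\le N,\delta=m\}$ are disjoint. By Markov's inequality, $\mathbb P_{m,g}(E_m)\ge0.8$. The Cauchy–Schwarz inequality gives
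$$\mathbb E_0\eta_j(Z_N)\ge\frac{\mathbb P_{m,g}(E_m)^2}{\mathbb P_{m,g}(E_m)+2^j\mathbb P_0(E_m)}\ge\frac{0.64}{0.8+2^j\mathbb P_0(E_m)}.$$
Since $2^j\le M/4$, Jensen's inequality gives, for every $g$ and $j$,

$$\frac1M\sum_m\mathbb E_0\eta_j(Z_N)-\eta_j(1)\ge\frac{0.64}{1.05}-\frac12>\frac1{10}.\tag{17}$$

Together with (16), this proves the lemma with $c_0=1/(16000\kappa)$. ∎

**Step 6: The lower bound.**

Set
$$\theta=\min\{1,(M/2)^{3/2}/U\},\qquad J=\lfloor(L-1)/8\rfloor,\qquad l_j=L-1-2j.$$
For $j\le J$, we have $l_j\ge3(L-1)/4$, so $\theta w_{l_j}\le4^{l_j}$. By (10) and $\theta\le1$, Lemma 4 applies to $w=\theta w_{l_j}$ with $\epsilon=4^{-j}$. Since $2^{l_j}=M4^{-j}/2$, the resulting $v_j$ satisfies (13). By (9),
$$\sum_{j=0}^J\mathbb E_\nu v_j\ge\frac\theta2\sum_{j=0}^JW_{L-1-2j}\ge\frac\theta2\sum_{j=0}^JW_{L-1-8j}\ge\frac{\theta U}{16}.$$
Lemma 5 now gives $T^*=\Omega(\min\{U,M^{3/2}\})$.

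For the other bound, let $w=w_{L-1}$ and $W=W_{L-1}\ge U/L$. Put $v_0=w\mathbf 1\{w\ge W/2\}$. Then $\mathbb E_\nu v_0\ge W/2$ and $v_0\le2w^2/W$. For scalar $\zeta\in\mathcal F_0$, the feature $\zeta/(1+M\mathbb E_f\zeta^2)^{1/2}$ lies in $\mathcal F_{L-1}$. Hence (10) gives $\mathbb E_\nu[v_0D_\zeta^2]\le2(1+M\mathbb E_f\zeta^2)$. Lemma 5 with $J=0$ yields $T^*=\Omega(U/L)$. □

The obstacle to fast search remains when the noise is replaced by finite precision. Define $T_b^*$ as in (2), with each probe returning $b$ arbitrary noiseless bits computed from the snapshot. Let
$$s(\alpha)=\sup\Big\{\inf_{g\in\mathcal G}\mathbb E_g\zeta\ :\ 0\le\zeta\le1,\ \mathbb E_f\zeta\le\alpha\Big\}.$$
This is the best guaranteed power of a one-sample test with false-alarm probability $\alpha$.

**Theorem 2:** *There is a universal $C$ such that $T_b^*\ge1/(Cb\,s(1/M))$ for $1\le b\le M$. If $s(1/M)\ge2/M$, then $T_1^*\le CL/s(1/M)^2$.*

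Thus, with polylogarithmically many bits per probe, polylogarithmic search is possible exactly when $1/s(1/M)$ is at most polylogarithmic.

*Proof:* For the upper bound, a nearly optimal test at level $1/M$ belongs to every $\mathcal F_l$ with $l<L$. Its MMD is at least $s(1/M)/4$, so $U\le16L/s(1/M)^2$. Lemma 2 remains valid when each probe is rounded without bias to $\pm1$, so FAST needs only one bit per probe.

The lower bound uses the information argument of [7]. Put $\alpha=b/M$ and $s=s(\alpha)$. Then $\alpha\le s\le b\,s(1/M)$. The level-$\alpha$ tests form a convex, weak* compact subset of $L^\infty(\mu)$. The minimax theorem gives a finitely supported $\nu$ such that each has power at most $2s$ against $\bar g=\mathbb E_\nu g$.

Let $A=\{\bar g>2sf/\alpha\}$. If $f(A)>\alpha$, the test $\alpha\mathbf 1_A/f(A)$ has power above $2s$. Therefore $f(A)\le\alpha$ and $\bar g(A)\le2s$. The densities $g'=g\mathbf 1_{A^c}+g(A)f$ satisfy
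$$\mathbb E_\nu\|g-g'\|_1\le4s,\qquad\mathbb E_\nu g'\le3sf/\alpha.$$
Hence $f$ is a mixture in which $\mathbb E_\nu g'$ has weight $\alpha/(3s)$. Under $\mathbb P_0$, let $\Theta_m$ be a label recording which $g'$, if any, generated $X_m$. These labels are independent, so every probe satisfies $\sum_mI(\Theta_m;Y)\le b$.

Write $p_{m,g}$ and $p_0$ for the laws of $Y$. It follows that $\mathrm{KL}(p_{m,g'}\|p_0)$, averaged over $m$ and $g\sim\nu$, is at most $3s$. The squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ is bounded by both the KL divergence and the $L^1$ distance. So the average of $H^2(p_{m,g},p_0)$ is at most $2(4s+3s)=14s$.

Now follow the proof of Lemma 5 with the single potential $\eta_0$. To ensure absolute continuity, replace each observation by a uniform symbol with a small probability. This preserves the preceding bounds and the strict inequality in (17). For $a=1$ and $z'=z(1+u)$, the exact remainder in (15) is at most $u^2/(2+u)$, because $z'+1\ge\min\{1,z\}(2+u)$. Its conditional mean is at most
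$$\sum_y\frac{(p_{m,g}(y)-p_0(y))^2}{p_{m,g}(y)+p_0(y)}\le2H^2(p_{m,g},p_0).$$
Thus (17) gives $1/10\le28sN\le280sT$. □

## V. Results for Specific Anomaly Classes

We first identify when aggregation helps.

**Corollary 1:** *Fix $f$ and $\mathcal G$, and let $M\to\infty$.*

*(a) If $q=\inf_gg(\{f=0\})>0$, then $T^*=\Theta(\log M)$. If $q=0$, then $T^*/\log M\to\infty$.*

*(b) If $\mathcal G$ is finite, then $T^*=o(M)$ when $\chi^2(g\|f)=\infty$ for every $g\in\mathcal G$, and $T^*=\Theta(M)$ otherwise.*

*Proof:* (a) The feature $\mathbf 1\{f=0\}$ gives $U\le L/q^2$. Conversely, for $\Phi\in\mathcal F_l$ and $R>0$,
$$D_\Phi(g)\le g(\{g>Rf\})+(R+1)2^{-l/2}.$$
Let $l\to\infty$ and then $R\to\infty$. This shows that $\liminf U/L\ge g(\{f=0\})^{-2}$ for every $g$. Hence $U/L\to q^{-2}$, and Theorem 1 applies.

(b) Scaling one fixed feature by $2^{-l/2}$ gives $U=O(M)$. If some $\chi^2(g\|f)$ is finite, then $D_\Phi(g)^2\le2^{-l}\chi^2(g\|f)$ on $\mathcal F_l$, so $U=\Omega(M)$. Otherwise, for each $g$ and $R$ there is a bounded $\zeta$ with $D_\zeta(g)^2>R\,\mathbb E_f\zeta^2$. For all large $l$, a multiple of $\zeta$ lies in $\mathcal F_l$ and has squared MMD at least $R2^{-l}$. Mixing over $g$ gives $\limsup U/M\le|\mathcal G|/R$, and $R$ is arbitrary. ∎

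Intermediate rates occur for heavy hitters.

**Corollary 2:** *Let $f(x)=e^{-x}$ on $[0,\infty)$, and fix $\beta\in(0,1)$. Let $\mathcal G$ consist of all densities with $g((x,\infty))\ge e^{-\beta x}$ for $x\ge0$. Then $T^*$ has order $M^{2\beta}$ for $\beta<1/2$, order $M/\log M$ for $\beta=1/2$, and order $M$ for $\beta>1/2$.*

*Proof:* Put $n=2^l$ and $g_\beta(x)=\beta e^{-\beta x}$. Splitting at $\ln n$ gives, for $\Phi\in\mathcal F_l$,
$$D_\Phi(g_\beta)\le n^{-\beta}+n^{-1/2}\Big(\int_0^{\ln n}g_\beta^2/f\Big)^{1/2}+n^{-1/2}.$$
The square has order $n^{-2\beta}$, $(\ln n)/n$, and $1/n$ in the three cases. For large $n$, these orders are attained by
$$\mathbf 1\{x>\ln n\},\qquad\frac{\min\{1,e^{x/2}/\sqrt n\}}{\sqrt{1+\ln n}},\qquad\frac{\mathbf 1\{x>1\}}{\sqrt n},$$
respectively. Use the third feature on the remaining low levels. All three are nondecreasing, so their means over $\mathcal G$ are smallest at $g_\beta$. Sum over $l$ and apply Theorem 1. ∎

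We now return to the anomalies of [1], imposing the KS condition only on the individual streams. Let $f$ be uniform on $[0,1]$. Let $\mathcal G_\Delta$ consist of all densities on $[0,1]$ whose CDF satisfies $\sup_x|G(x)-x|\ge\Delta$.

**Corollary 3:** *For $\mathcal G_\Delta$ with $0<\Delta\le1/2$, we have $T^*=\Theta(M\Delta^{-2}\ln^2(1/\Delta))$, with universal constants.*

*Proof:* Write $H_R=\sum_{k\le R}1/k$. The Erdős–Turán inequality [21] states that, for a universal $C'$ and every positive integer $R$,
$$\sup_x|G(x)-x|\le C'\Big(\frac1R+\sum_{k=1}^R\frac{|\mathbb E_ge^{2\pi ikX}|}k\Big).$$
Take $R=\lceil2C'/\Delta\rceil$ and $\Phi(x)=(e^{2\pi ikx}/\sqrt{kH_R})_{k\le R}$, viewed as a real unit vector. By Cauchy–Schwarz, $D_\Phi(g)\ge\Delta/(2C'H_R)$. The features $2^{-l/2}\Phi$ give the upper bound.

For the lower bound, take $R=\lceil\Delta^{-1/2}\rceil$, $\epsilon=4\pi\Delta/H_R$, and
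$$g_u(x)=1+\epsilon\sum_{k=1}^R\sin(2\pi k(x-u)).$$
For small $\Delta$, we have $\epsilon R\le1$, so these are densities. The mass of the arc $[u,u+1/2]$ modulo one exceeds $1/2$ by at least $\epsilon H_R/(2\pi)=2\Delta$. Hence $g_u\in\mathcal G_\Delta$.

Let $u$ be uniform on the multiples of $1/(4R)$ in $[0,1)$. Orthogonality in $u$ and Bessel's inequality give $\mathbb E_\nu D_\zeta^2\le\epsilon^2\mathbb E_f\zeta^2$. Apply Lemma 5 with $J=0$ and $v_0=M/\epsilon^2$. For $\Delta$ bounded away from zero, use the single density $2\cdot\mathbf 1_{[0,1/2]}$ and $v_0=M$. ∎

Thus no probe of single snapshots beats linear search for this class. Aggregation over time restores the logarithmic rate, at a sharp threshold. Let
$$I_\Delta=\min_{|p'-p|\ge\Delta}\mathrm{KL}\big(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p)\big).$$

**Corollary 4:** *Fix $\Delta\in(0,1/2]$ and $\gamma>0$. Let each probe depend on a fresh window of $B=\lceil\gamma\ln M\rceil$ snapshots. For $\mathcal G_\Delta$, the minimax number of probes is $\Theta(\log M)$ if $\gamma I_\Delta>1$, and at least $M^{\Omega(1)}$ if $\gamma I_\Delta<1$.*

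*Proof:* Apply Theorem 1 to $f^{\otimes B}$ and $\{g^{\otimes B}:g\in\mathcal G_\Delta\}$.

Suppose $\gamma I_\Delta>1$. By lower semicontinuity and compactness, $\gamma I_{\Delta'}>1$ for some $\Delta'<\Delta$. Fix a grid on $[0,1]$ with mesh below $(\Delta-\Delta')/2$. Each $g$ has a grid point where $|G(x)-x|\ge(\Delta+\Delta')/2$.

Let $\zeta$ indicate that the empirical CDF of a window deviates from the uniform CDF by at least $\Delta'$ at some grid point. Chernoff's bound gives $\mathbb E_f\zeta=O(e^{-BI_{\Delta'}})=o(1/M)$. Hoeffding's inequality gives $\mathbb E_g\zeta\to1$ uniformly in $g$. Using $\zeta$ on all levels yields $U=\Theta(L)$.

Suppose $\gamma I_\Delta<1$, and let $(p,p')$ attain $I_\Delta$. Let $g$ have mass $p'$ on $[0,p]$ and be constant on each side of $p$. Then $g\in\mathcal G_\Delta$ is bounded, and $\mathrm{KL}(g\|f)=I_\Delta$. Its Rényi divergence $R_\alpha=(\alpha-1)^{-1}\ln\int g^\alpha$ therefore satisfies $\gamma R_\alpha<1$ for some $\alpha\in(1,2]$. For $\Phi\in\mathcal F_{L-1}$, Hölder's inequality gives
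$$D_\Phi(g^{\otimes B})\le\big(2e^{BR_\alpha}/M\big)^{(\alpha-1)/\alpha}+\sqrt{2/M}=M^{-\Omega(1)}.$$
Hence $U\ge M^{\Omega(1)}$. ∎

## VI. Conclusion

For independent streams and a bounded, noisy scalar link, the kernel program (4) determines the cost of finding an unknown anomaly at constant error probability. The characterization holds up to universal constants when $U\le M^{3/2}$, and up to a logarithmic factor beyond that range. It identifies when logarithmic search is possible and specifies aggregates that achieve it. The optimal dependence on a vanishing error probability, and a constant-factor formula for noiseless $b$-bit probes, remain open.
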